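# Exact List Sizes Below the Johnson Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A'(n,d,e)$ be the largest number of codewords that a binary code of length $n$ and minimum distance at least $d$ can have in a ball of radius $e$. It is shown that $A'(n,d,e)$ equals the integer form of Johnson's upper bound whenever $d$ is even, $1\le e\le n/2$ and $d-2e(n-e)/n\ge((n/e)\log n)^C$, where $C$ is an absolute constant. For long codes whose relative distance is bounded away from $0$ and below $1/2$, this determines $A'(n,d,e)$, for both parities of $d$, at every radius at least $(\log n)^{C+1}$ below the Johnson radius.

## 1 Introduction

A word received with $e\ge d/2$ errors may lie within distance $e$ of several codewords of a code of minimum distance $d$. A list decoder reports all of them. The greatest possible length of this list, over all binary codes of length $n$ and all received words, is denoted by $A'(n,d,e)$. For $d\le n/2$, it is at most $n+1$ as long as $e$ is below the *Johnson radius*
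$$e_J=\tfrac n2\Bigl(1-\sqrt{1-2d/n}\Bigr).$$

Upper bounds on $A'(n,d,e)$ descend from Johnson's bound for constant-weight codes [11]. They were developed by Elias [6], Guruswami and Sudan [8], and Cassuto and Bruck [4]; see also [1]. Exact values are harder to obtain. The closest earlier results are the following.

1. Chee, Ge, Ji, Ling and Yin [5] took up the problem of finding $A'(n,d,e)$ exactly. They reduced it to the constant-weight problem for $d\ge 2e-3$, and solved it for $e\le4$ apart from finitely many lengths.
2. For constant-weight codes, equality in Johnson's bound has been studied when there are only a few codewords [9,2]. Burgess, Danziger, Horsley and Javed [3] proved equality in a range where each coordinate is used by at most two codewords.
3. Without a restriction on the radius, Levenshtein [16] showed that the Plotkin bound is exact, provided that enough Hadamard matrices exist.

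In this paper, we show that Johnson's bound is exact at nearly every radius below $e_J$. For a positive integer $L$, write $Le=kn+s$ with $0\le s<n$, and put
$$\Phi(n,e,L)=(n-s)\,k(L-k)+s\,(k+1)(L-k-1).$$
Define
$$\eta=d-\frac{2e(n-e)}n,\qquad U(n,d,e)=\max\Bigl\{L:\binom L2d\le\Phi(n,e,L)\Bigr\}.$$
The maximum exists when $\eta>0$. For $d,e\le n/2$, this condition says that $e<e_J$. Our results are collected in Table 1, in which $C$ is an absolute constant and $\varepsilon>0$ is arbitrary.

**Table 1.** Values of $A'(n,d,e)$, for $1\le e\le n/2$ (Theorem 2 and Corollary 1).

| Range | $d$ | $A'(n,d,e)$ |
|---|---|---|
| $\eta\ge((n/e)\log n)^C$ | even | $U(n,d,e)$ |
| $\varepsilon n\le d\le(\frac12-\varepsilon)n$, $\ e\le e_J-(\log n)^{C+1}$, $\ n\ge n_0(\varepsilon)$ | even | $U(n,d,e)$ |
| as in the previous row | odd | $U(n+1,d+1,e)$ |

For even $d$, the extremal lists have constant weight, so the maximum size of a constant-weight code is determined in the same range. No divisibility condition is imposed, and the lists can be as long as $n/(\log n)^{O(1)}$. Some lower bound on $\eta$ is needed. The formula fails under the hypothesis $\eta>2/9$, and its constant-weight version under the hypothesis $\eta>1/2$ would imply the Hadamard conjecture. Outside the trivial case $d>2e$, our hypothesis forces $e\ge n^{1-1/C}$, so the result complements those of [5].

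Meeting the bound amounts to constructing an $L\times n$ zero-one matrix whose row inner products are all prescribed. Problems of this kind are handled by signed designs [20] when $L$ is fixed. Fourier analysis handles them when $n$ exceeds a suitable power of $L$, as in de Launey and Levin [15] and Kuperberg, Lovett and Peled [14]. The general theorem of [14] asks for at least the sixth power of the number of constraints, which here is of order $L^2$. We need $n$ to be nearly linear in $L$.

Our construction starts from a random matrix in which some pairs of columns are reserved for later correction. This plan follows the absorbing method, as used for designs in [12,7]. The correction alternates between two steps. One is approximate, and uses Krivine's way of inverting the arcsine formula for Gaussian signs [13]. The other is exact, and expands an integer matrix in digits with respect to Hadamard matrices, in the spirit of coin-weighing constructions [17].

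### 1.1 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are to base two. An *$(n,d)$ code* is a subset of $\{0,1\}^n$ whose distinct words are at Hamming distance at least $d$. After a translation, $A'(n,d,e)$ is the maximum size of an $(n,d)$ code with all weights at most $e$. The maximum with all weights equal to $e$ is $A(n,d,e)$.

The identity matrix, the all-one matrix and the all-one vector are $I$, $J$ and $\mathbf 1$. For a matrix $F$, we write $\|F\|$ for its operator norm and $F_{AB}$ for its submatrix with rows in $A$ and columns in $B$. Replacing the diagonal of $F$ by zeros gives $\operatorname{off}(F)$, and $\|\operatorname{off}(F)\|\le2\|F\|$. The entrywise product is denoted by $\circ$. An integer vector is *equitable* if any two of its entries differ by at most one.

We use the following standard facts.

**(F1)** [10] We have $\|F\circ G\|\le\|F\|\|G\|$. If $K$ is positive semidefinite with unit diagonal, then $\|K\circ F\|\le\|F\|$, and $K\circ F$ is positive semidefinite whenever $F$ is. Also, $\|F\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum of $F$.

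**(F2)** [18] Let $D$ be the vertex-edge incidence matrix of a directed multigraph. If $f$ is real and $Df$ is integral, then each entry of $f$ can be rounded up or down so that $Df$ is unchanged. In particular, a real matrix with integral row and column sums can be rounded without changing these sums.

**(F3)** [19, Theorem 1.4] Let $Y_i$ be independent symmetric random matrices of order $m$, with mean zero, $\|Y_i\|\le\beta$ and $\|\sum\mathbb EY_i^2\|\le\sigma^2$. Then
$$\Pr\Bigl(\Bigl\|\sum Y_i\Bigr\|\ge x\Bigr)\le2m\exp\Bigl(-\frac{x^2}{2\sigma^2+2\beta x/3}\Bigr).$$

## 2 The Function $U(n,d,e)$

Throughout, $1\le e\le n/2$. Odd distances reduce to even ones.

**Proposition 1 (Elias [6, Proposition 10(c)]).** *For odd $d$, we have $A'(n,d,e)=A'(n+1,d+1,e)$.*

The upper bound is Johnson's counting argument, which we recall.

**Proposition 2.** *If $\eta>0$, then $A(n,d,e)\le A'(n,d,e)\le U(n,d,e)\le d/\eta$. If $d>2e$, then $U(n,d,e)=1$.*

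*Proof.* Take an $(n,d)$ code with $L$ words of weight at most $e$, and let $b_j$ of them have a one in position $j$. Let $\phi$ be the piecewise linear function that agrees with $x(L-x)$ at the integers. It is concave, and nondecreasing on $[0,L/2]$. Summing the distances between the words gives
$$\binom L2d\le\sum_j\phi(b_j)\le n\,\phi(Le/n)=\Phi(n,e,L).$$
Since $\Phi(n,e,L)=L^2e(n-e)/n-s(n-s)/n$, the inequality $\binom L2d\le\Phi(n,e,L)$ is equivalent to
$$\eta L^2+\frac{2s(n-s)}n\le dL.\tag{1}$$
This implies $L\le d/\eta$. The last assertion follows from $\phi(x)\le(L-1)x$. ∎

Two examples show how far an equality $A'=U$ can be expected to extend.

*Example 1.* Let $(n,d,e)=(9a-1,4a,3a)$. Then $\eta=2a/n>2/9$, and (1) gives $U=2n$. However, if $x,y$ have weight at most $e$ and distance at least $d$, then $x-\frac en\mathbf 1$ and $y-\frac en\mathbf 1$ have inner product at most $-\eta/2$. At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products, so $A'\le n+1<U$.

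*Example 2.* Let $(n,d,e)=(4a-1,2a,2a-1)$. Then $\eta=2a/n>1/2$ and $U=n$, with equality in (1). A constant-weight code of this size is therefore equidistant. Adjoining the zero word and a zero coordinate, and passing to signs, gives a Hadamard matrix of order $4a$.

## 3 Prescribing Inner Products of Sign Vectors

In Sections 3 and 4, $\Lambda$ is a real number exceeding a sufficiently large absolute constant. We write $x\lesssim y$ if $x\le\Lambda^cy$ for an absolute constant $c$. Absolute constants $c_1,\dots,c_5,C_1,C$ will be fixed in this order. An implied exponent never depends on a constant that has yet to be fixed. Put
$$r=\lceil8\Lambda^2\rceil,\qquad\theta=1/r,\qquad g=\lceil11\Lambda\rceil.$$

**Lemma 1.** *Let $Z_i$ be independent positive semidefinite random matrices of order at most $2^{\Lambda+1}$, with $\|Z_i\|\le\beta$ and $\|\sum\mathbb EZ_i\|\le\mu$. With probability at least $1-2^{-10\Lambda}$,*
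$$\Bigl\|\sum(Z_i-\mathbb EZ_i)\Bigr\|\lesssim\sqrt{\beta\mu}+\beta\qquad\text{and}\qquad\Bigl\|\sum Z_i\Bigr\|\lesssim\mu+\beta.$$

*Proof.* We have $\|Z_i-\mathbb EZ_i\|\le\beta$ and $\mathbb E(Z_i-\mathbb EZ_i)^2\preceq\beta\,\mathbb EZ_i$. Apply (F3). ∎

A *signing* of a list of sets assigns to each occurrence of a set $S$ a vector $y_S$ with entries $\pm1$ on $S$ and $0$ elsewhere. The *sum* of the signing is
$$\Gamma=\sum_Sy_Sy_S^T.$$
Its diagonal does not depend on the signing. In all our lists every set occurs an even number of times, so $\Gamma$ has even entries.

The aim of this section is to find one short list whose signings realize every symmetric matrix of moderate norm with zero diagonal and even entries. Every set in the list will be distributed as a *$\theta$-subset* of some fixed set, that is, a subset containing each element independently with probability $\theta$.

### 3.1 Samples

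Let $|Q|=a\le2^{\Lambda+1}$, and let $R$ be a positive integer. An *$R$-sample* on $Q$ consists of $Ra$ independent $\theta$-subsets of $Q$, each listed twice. Let $w_{ij}$ count the members of the list that contain both $i$ and $j$. The sample is *regular* if
$$|w_{ij}-2\theta^2Ra|\le5\sqrt{\Lambda Ra}\qquad\text{for all distinct }i,j\in Q.$$
By Hoeffding's inequality, a given pair violates this with probability at most $2^{-10\Lambda}$.

**Lemma 2.** *There is an absolute constant $c_1>0$ with the following property. Let $F$ be a symmetric $Q\times Q$ matrix with zero diagonal and $\|F\|\le\theta^2Ra$. Then every regular $R$-sample on $Q$ has a signing with $\|F-\operatorname{off}(\Gamma)\|\le\Lambda^{c_1}\sqrt R\,a$.*

*Proof.* Let $\Sigma=F/(2\theta^2Ra)$, so that $\|\Sigma\|\le1/2$. Let $\Sigma'$ have entries $\sin(\pi\Sigma_{ij}/2)$. The power series of the sine and (F1) give $\|\Sigma'\|\le\sinh(\pi/4)<1$. Hence $I+\Sigma'$ is the covariance matrix of a centred Gaussian vector. Its vector of signs $y$ satisfies
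$$\mathbb E\,y_iy_j=\tfrac2\pi\arcsin\Sigma'_{ij}=\Sigma_{ij}\qquad(i\ne j).$$

Sign each member of the sample by the restriction of an independent copy of $y$. The off-diagonal entries of $\mathbb E\Gamma$ are then $w_{ij}\Sigma_{ij}$. The Frobenius norm of $\Sigma$ is at most $\sqrt a$, so regularity gives
$$\|\operatorname{off}(\mathbb E\Gamma)-F\|\le5\sqrt{\Lambda R}\,a.$$
In particular, $\|\mathbb E\Gamma\|\lesssim Ra$. By Lemma 1 with $\beta=a$, some outcome has $\|\Gamma-\mathbb E\Gamma\|\lesssim\sqrt R\,a$. ∎

### 3.2 Layers

Let $A$ and $B$ be disjoint intervals of integers, both of size $a=2^h\le2^\Lambda$. Take $A'\subseteq A$ and a colouring $\chi:A'\cup B\to[r]$. The *cell* of $\chi$ is the list of the sets
$$\{i\in A':\chi(i)=\alpha\}\cup\{j\in B:\chi(j)=\alpha'\},\qquad(\alpha,\alpha')\in[r]^2,$$
each taken twice. Let $K_\chi$ have entry $1$ at $(i,j)$ if $\chi(i)=\chi(j)$, and $0$ otherwise. It is positive semidefinite with unit diagonal. We use the same symbol for its principal submatrices.

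Let $p\in\{\pm1\}^{A'}$ and $x\in\{0,\pm1\}^B$. Let $\xi\in\{0,\pm1\}^B$ be nonzero exactly where $x$ is zero. Sign the two copies of each set in the cell by the restrictions of $(p,x+\xi)$ and $(p,x-\xi)$. The sum of this signing has blocks
$$\Gamma_{A'B}=2px^T,\qquad\Gamma_{A'A'}=2rK_\chi\circ pp^T,\qquad\Gamma_{BB}=2rK_\chi\circ(xx^T+\xi\xi^T).\tag{2}$$

For $0\le i\le h$, a *layer of order $i$* is formed as follows. Partition $A$ into intervals $A'$ of size $2^i$. For each $A'$, take $2^i$ colourings of $A'\cup B$, and take $g$ copies of the cell of each colouring. A layer thus has $2r^2ga$ members. In the next two lemmas the colourings are arbitrary.

**Lemma 3.** *Fix a layer of order $i$. Let $P$ be a block diagonal $A\times A$ matrix whose blocks, indexed by the intervals $A'$, are Hadamard matrices. Let $X$ be a random $A\times B$ matrix with independent entries in $\{0,\pm1\}$. Suppose that either $\mathbb EX=0$, or $i=h$ and $\|\mathbb EX\|\le\sqrt a$. Then, with probability at least $1-2^{-9\Lambda}$, we have $\|X\|\lesssim\sqrt a$ and the layer has a signing with*
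$$\Gamma_{AB}=2PX,\qquad\|\Gamma_{AA}\|\lesssim a,\qquad\|\Gamma_{BB}\|\lesssim a.$$

*Proof.* Write $PX=\sum_{j\in A}p_jx_j^T$, where $p_j$ is a column of $P$ and $x_j^T$ is a row of $X$. Put $\bar X=\mathbb EX$. The matrix $X^TX=\sum x_jx_j^T$ has expectation at most $\bar X^T\bar X+aI$. Lemma 1 gives $\|X\|\lesssim\sqrt a$.

For each interval $A'$ and each $j\in A'$, select independently and uniformly one of the $2^i$ colourings belonging to $A'$, and call it $\chi_j$. The probability that some colouring is selected more than $g$ times is at most $a/(g+1)!\le2^{-10\Lambda}$. Outside this event, give each $j$ its own copy of the cell of $\chi_j$, and sign it using $p_j$, $x_j$ and a uniformly random $\xi_j$. Sign each remaining cell using $x=0$ and independent uniformly random $p$ and $\xi$. By (2), $\Gamma_{AB}=2PX$.

Apart from the factor $2r$, the assigned cells contribute
$$\sum_jK_{\chi_j}\circ p_jp_j^T\qquad\text{and}\qquad\sum_jK_{\chi_j}\circ(x_jx_j^T+\xi_j\xi_j^T)$$
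to $\Gamma_{AA}$ and $\Gamma_{BB}$. Considered without any conditioning, each is a sum of independent positive semidefinite matrices of trace at most $a$.

The first sum has expectation $2^iI$. Indeed, $\mathbb EK_{\chi_j}$ is the same for all $j\in A'$, and $\sum_{j\in A'}p_jp_j^T$ equals $2^iI$ on $A'$. The second sum has expectation $aI$ if $\bar X=0$. If $i=h$, its expectation is $aI+\operatorname{off}(\bar K\circ\bar X^T\bar X)$, where $\bar K$ is the common value of $\mathbb EK_{\chi_j}$. By (F1), this has norm at most $3a$. Lemma 1 therefore bounds both sums by $\lesssim a$.

Given the selections, the at most $ga$ remaining cells contribute independent terms to each of $\Gamma_{AA}$ and $\Gamma_{BB}$. After division by $2r$, each term has trace at most $a$ and expectation at most $I$. Lemma 1 applies again. In all, we have excluded six events, each of probability at most $2^{-10\Lambda}$. ∎

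### 3.3 Bridges

A *$t$-bridge* from $A$ to $B$ consists of one layer of each order $0,\dots,h-1$, together with $t$ layers of order $h$.

**Lemma 4.** *There is an absolute constant $c_2>0$ with the following property. Let $\Lambda^{c_2}\le t\le2^\Lambda$, and let $T$ be an integer $A\times B$ matrix with $\|T\|\le\Lambda^{-c_2}ta$. Then every $t$-bridge has a signing with*
$$\Gamma_{AB}=2T,\qquad\|\Gamma_{AA}\|\lesssim ta,\qquad\|\Gamma_{BB}\|\lesssim ta.$$

*Proof.* Put $\kappa=\Lambda^{-c_2}t\ge1$. Let
$$H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H_i=I_{2^{h-i}}\otimes H^{\otimes i},\qquad W_i=I_{2^{h-i-1}}\otimes H\otimes I_{2^i}.$$
Then $H_0=I$, $H_{i+1}=H_iW_i$ and $W_i^2=2I$.

Every column of $T$ has Euclidean norm at most $\kappa a$. By Hoeffding's inequality and a union bound, there is a diagonal matrix $\Omega$ of signs for which all entries of $H_h\Omega T$ are $\lesssim\kappa a$ in absolute value.

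Set $T_0=\Omega T$. Given the integer matrix $T_i$, where $i<h$, let $X_i$ have independent uniform signs at the odd entries of $T_i$ and zeros elsewhere. Fix an outcome satisfying Lemma 3 for the layer of order $i$, with $P=\Omega H_i$. Then $T_{i+1}=W_i(T_i-X_i)/2$ is an integer matrix, and $T_i=X_i+W_iT_{i+1}$. Iterating gives
$$T=\sum_{i<h}\Omega H_iX_i+\Omega H_hT_h.\tag{3}$$
Equivalently,
$$T_h=\frac1aH_h\Omega T-\sum_{i<h}H_h^{-1}H_iX_i.$$

The matrix $H_h^{-1}H_i=(H/2)^{\otimes(h-i)}\otimes I_{2^i}$ has norm at most one, and its absolute row sums equal one. Hence the entries of $T_h$ are $\lesssim\kappa$ in absolute value, and $\|T_h\|\lesssim\kappa\sqrt a$. Choose $c_2$ so that these two bounds are at most $t$ and $t\sqrt a$.

Independently for each entry $z$ of $T_h$, choose $|z|$ of the indices $1,\dots,t$ uniformly at random. Put $\operatorname{sgn}z$ in the corresponding position of $X^{(\nu)}$ if $\nu$ is chosen, and put $0$ there otherwise. Then $T_h=\sum_{\nu=1}^tX^{(\nu)}$, and each $X^{(\nu)}$ has independent entries and mean $T_h/t$.

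By a union bound, the conclusion of Lemma 3, with $P=\Omega H_h$, holds simultaneously for these $t$ matrices and the $t$ layers of order $h$. Adding the sums of all $h+t$ layers and using (3) completes the proof. ∎

### 3.4 Reservoirs

Let $m\le2^{\Lambda+1}$ be a power of two. The *dyadic intervals* are those obtained from $[m]$ by repeated halving. Put $t=\lceil2\Lambda^{c_1+c_2}\sqrt R\,\rceil$. An *$R$-reservoir* on $[m]$ contains, for each dyadic interval $Q$ with $|Q|\ge2$, an $R$-sample on $Q$ and a $t$-bridge between the halves of $Q$. The colourings in the bridges are uniformly random, and all choices are independent.

The reservoir is *regular* if all its samples are. At most $m^2$ conditions are involved, so this has probability at least $1-2^{-7\Lambda}$.

**Proposition 3.** *There is an absolute constant $c_3$ such that the following holds for $\Lambda^{c_3}\le R\le2^\Lambda$. An $R$-reservoir on $[m]$ has $\lesssim Rm$ members. If it is regular, then every symmetric matrix $F$ of order $m$ with zero diagonal, even entries and $\|F\|\le\theta^2Rm$ equals $\operatorname{off}(\Gamma)$ for some signing.*

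*Proof.* For large $c_3$ we have $t\le R$. An interval $Q$ then accounts for $\lesssim R|Q|$ members, and there are at most $\Lambda+1$ interval sizes. This proves the first assertion.

We prove the second by induction on $m$, the case $m=1$ being trivial. Let $A$ and $B$ be the halves of $[m]$, and let $a=m/2$. Sign the sample on $[m]$ by Lemma 2, and subtract the off-diagonal part of its sum from $F$. The remainder $F'$ has even entries, and
$$\|F'\|\le2\Lambda^{c_1}\sqrt R\,a\le\Lambda^{-c_2}ta.$$

Next sign the bridge from $A$ to $B$ by Lemma 4, with $T=F'_{AB}/2$, and subtract again. What remains is block diagonal, with zero diagonal and even entries. Its two blocks have norm $\lesssim\sqrt R\,a$, which is at most $\theta^2Ra$ when $c_3$ is large. The unsigned sets form regular reservoirs on $A$ and on $B$, so the induction hypothesis applies to both blocks. ∎

## 4 Prescribing Inner Products of Binary Words

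In this section, $v$ and $k$ are integers with
$$2\le k\le v-2,\qquad v\le2^\Lambda,\qquad k^*:=\min\{k,v-k\}\ge v/\Lambda.\tag{4}$$
Note that $k(v-k)/v^2\ge1/(2\Lambda)$. Let
$$\Pi=I-J/v,\qquad\gamma_k=\frac{k(v-k)}{v(v-1)},\qquad m_0=\max\{2,\lfloor k^*/4\rfloor\}.$$
A *uniform word* is a uniformly random vector $u\in\{0,1\}^v$ of weight $k$. By symmetry and a comparison of traces, $\mathbb E\,\Pi uu^T\Pi=\gamma_k\Pi$.

### 4.1 Decomposition Along Matchings

A *matching* is a set $M$ of disjoint ordered pairs, called edges, in $[v]$. Its incidence matrix $D_M$ has one column for each edge $(i,j)$, with $1$ in row $i$ and $-1$ in row $j$.

Call a matrix *balanced* if it is symmetric and integral, with zero diagonal and zero row sums. If $F$ is symmetric and integral with zero diagonal, then $D_MFD_M^T$ is balanced and has norm at most $2\|F\|$.

**Lemma 5.** *There is a list $\mathcal M$ of $\lesssim1$ matchings, each with at most $m_0$ edges, such that every balanced matrix $E$ of order $v$ can be written as*
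$$E=\sum_{M\in\mathcal M}D_MF_MD_M^T,$$
*where each $F_M$ is symmetric and integral, has zero diagonal, and satisfies $\|F_M\|\lesssim\|E\|+v$.*

*Proof.* We may ignore the bound on the number of edges. Indeed, any matching can be cut into $\lesssim1$ pieces with at most $\lfloor m_0/2\rfloor$ edges each. Its matrix $F_M$ then splits into terms supported on one or two pieces.

Partition $[v]$ into parts $V_1,V_2,V_3$ whose sizes differ by at most one. None of the matchings below depends on $E$.

*Step 1: the diagonal blocks.* Number the points of $V_1$ from $0$, using $\lceil\log|V_1|\rceil$ binary digits. In each digit position $\nu$ both values occur. So there is a matching $M_\nu$ that joins the points of $V_1$ with digit $0$ to points of $V_2$, and those with digit $1$ to points of $V_3$. Direct its edges away from $V_1$, and index them by $V_1$.

Let $F_\nu$ retain those entries $E_{ij}$, with $i,j\in V_1$, for which $\nu$ is the leading position in which $i$ and $j$ differ. It is a difference of two block diagonal truncations of $E_{V_1V_1}$, so $\|F_\nu\|\le2\|E\|$. The three diagonal blocks of $D_{M_\nu}F_\nu D_{M_\nu}^T$ are $F_\nu$, $0$ and $0$.

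Subtract all these matrices from $E$, together with their analogues for $V_2$ and $V_3$. This leaves a balanced matrix $E'$ with zero diagonal blocks and $\|E'\|\lesssim\|E\|$.

*Step 2: three bipartite matrices.* Write $E'_{ab}$ for the $V_a\times V_b$ block, and $\sigma_{ab}$ for the sum of its entries. We have $\sigma_{ab}=\sigma_{ba}$, and $\sigma_{ab}+\sigma_{ac}=0$ whenever $\{a,b,c\}=\{1,2,3\}$. Hence all $\sigma_{ab}$ vanish.

For $a<b$, the matrix $E'_{ab}J/|V_b|$ has the row sums of $E'_{ab}$ and zero column sums. Round it by (F2) to an integer matrix $N_{ab}$, and put $N_{ba}=(E'_{ab}-N_{ab})^T$. Then, for all $a\ne b$, the matrix $N_{ab}$ has the row sums of $E'_{ab}$ and zero column sums.

Let $N_a$ be the matrix of order $v$ with blocks $N_{ab}$ and $N_{ac}$, and with zeros elsewhere. It is supported on $V_a\times([v]\setminus V_a)$, and all its row and column sums vanish. Moreover,
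$$E'=\sum_a(N_a+N_a^T),\qquad\|N_a\|\lesssim\|E\|+v.$$

*Step 3: flows.* Identify a set of $w$ points with $\mathbb Z_w$, and take the directed edges $(x,x+2^i)$ for all $x$ and all $i\ge0$ with $2^i<w$. This multigraph has degrees $\lesssim1$, so its edges split into $\lesssim1$ matchings. If $D$ is its incidence matrix, the eigenvalues of $DD^T$ are
$$\sum_i\bigl(2-2\cos(2\pi2^ij/w)\bigr),\qquad j\in\mathbb Z_w.$$
For $1\le j\le w/2$, some $i$ satisfies $w/4\le2^ij\le w/2$. By symmetry, all eigenvalues with $j\ne0$ are at least $2$. Thus the columns of $D$ span the vectors with zero sum, and the pseudoinverse $D^+$ has norm at most one.

Let $N$ be an integer matrix with $w$ rows, $\lesssim v$ columns and zero column sums. Apply (F2) to each partial sum of the columns of $D^+N$, and take successive differences. This gives an integer matrix $F$ with $DF=N$, whose entries are within $2$ of those of $D^+N$. Hence $\|F\|\lesssim\|N\|+v$. If $N$ also has zero row sums, then the last partial sum is zero, so $F$ has zero row sums too.

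Use this first on the rows of $N_a$, and then on the transpose of the resulting matrix. We obtain $N_a=D_1FD_2^T$, where $F$ is integral and $\|F\|\lesssim\|E\|+v$. Here $D_1$ and $D_2$ belong to the multigraphs on $V_a$ and on its complement.

Finally, split both multigraphs into matchings. A matching $M'$ from the first and a matching $M''$ from the second together form a matching $M$. Assign to it the symmetric matrix with off-diagonal blocks $F_{M'M''}$ and $F_{M'M''}^T$ and zero diagonal blocks. These terms add up to $N_a+N_a^T$. ∎

### 4.2 Random Columns

A word $u$ *splits* the edge $(i,j)$ if $u_i\ne u_j$.

**Lemma 6.** *Let $M$ be a matching with at most $m_0$ edges. A $\theta$-subset $S$ of $M$ and a uniform word $u$ can be coupled so that $u$ splits every edge of $S$ and, given $S$, the law of $u$ is invariant under exchanging the two ends of any edge of $S$.*

*Proof.* Let $S^*$ be the set of edges split by $u$. Given $S^*$, the law of $u$ has the stated invariance for every edge of $S^*$. It therefore suffices to generate $S\subseteq S^*$ from $S^*$ and independent randomness.

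Suppose that $k^*\ge8$, so that $|M|\le k^*/4$. Expose $u$ one edge at a time. At least $k^*/2$ ones and $k^*/2$ zeros always remain unexposed. So, given which earlier edges are split, the next edge is split with some probability $q\ge1/(2\Lambda^2)\ge\theta$. If it is split, put it in $S$ with probability $\theta/q$. Then $S$ is a $\theta$-subset.

Suppose that $k^*<8$, so that $|M|\le2$. Then
$$\Pr(S^*=M)\ge\frac{4k(k-1)(v-k)(v-k-1)}{v^4}\ge\frac1{4\Lambda^2}\ge2\theta.$$
A $\theta$-subset of $M$ is nonempty with probability at most $2\theta$. Hence it can be generated so that it is nonempty only when $S^*=M$. ∎

**Lemma 7.** *There is an absolute constant $c_4$ with the following properties. Let $1\le b\le2^\Lambda$, and let $\rho\in\mathbb Z^v$ be equitable with sum $bk$.*

*(i) Suppose that $b\ge\Lambda^{c_4}$. Let $X^0$ be a random $v\times b$ matrix, each of whose columns is a uniform word. Suppose that the columns fall into independent groups of size at most $\Lambda^6$, and that at least $b/2$ of these groups are single columns, called free columns. Then, with probability at least $3/4$, the free columns can be altered to give a zero-one matrix $X$ with column sums $k$, row sums $\rho$, and*
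$$\|\Pi XX^T\Pi-\gamma_kb\,\Pi\|\lesssim(b+v)^{3/4}v^{1/4}.\tag{5}$$

*(ii) A zero-one $v\times b$ matrix with these row and column sums that satisfies (5) exists even without the assumption $b\ge\Lambda^{c_4}$.*

*Proof.* (i) Apply Lemma 1 to the groups, both for the matrix below and for each row sum. With probability at least $7/8$,
$$\|\Pi X^0(X^0)^T\Pi-\gamma_kb\,\Pi\|\lesssim\sqrt{bv}+v,$$
and every row sum is within $x$ of its target, where $x\lesssim\sqrt b$. In particular, $\|\Pi X^0\|\lesssim\sqrt{b+v}$.

Take $c_4\ge3$ so large that $x\le b/(32\Lambda)$. By Chernoff's bound, with probability at least $7/8$, every ordered pair of distinct rows shows the pattern $(1,0)$ in at least $b/(8\Lambda)$ free columns.

Correct the row sums by at most $vx$ transfers. Each transfer moves a one, within a free column, from a row with a surplus to a row with a deficit. A row is altered at most $x$ times, so at least $b/(8\Lambda)-2x\ge b/(16\Lambda)$ free columns are available for each transfer. Always choose an available column that has been used least often. Then no column is used more than $1+16\Lambda vx/b$ times. By (F1),
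$$\|X-X^0\|^2\le2x(1+16\Lambda vx/b)\lesssim\sqrt b+v\lesssim\sqrt{(b+v)v}.$$
The left side of (5) exceeds its value for $X^0$ by at most $2\|\Pi X^0\|\|X-X^0\|+\|X-X^0\|^2$. This proves (5).

(ii) If $b\ge\Lambda^{c_4}$, apply (i) with independent columns. Otherwise, fill the columns with consecutive runs of $k$ ones, cyclically through the rows, and permute the rows to obtain the sums $\rho$. The left side of (5) is then at most $2vb\lesssim v$. ∎

### 4.3 Exact Correction

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $2\le k\le v-2$, let $\Lambda\ge\max\{\log b,\,v/k,\,v/(v-k)\}$, and suppose that $b\ge v\Lambda^{C_1}$. Let $G$ be a symmetric integer matrix of order $v$ whose diagonal $\rho$ is equitable with sum $bk$. If*
$$G\mathbf 1=k\rho\qquad\text{and}\qquad\|\Pi G\Pi-\gamma_kb\,\Pi\|\le b\Lambda^{-C_1},$$
*then $G=XX^T$ for some zero-one $v\times b$ matrix $X$ with all column sums equal to $k$.*

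*Proof.* The hypotheses give $\Lambda\ge2$, and hence $\Lambda\ge\log b\ge C_1$. So $\Lambda$ is as large as required, and (4) holds.

*The reservoirs.* Take $\mathcal M$ from Lemma 5, and let $m$ be the power of two with $v\le m<2v$. Pad each $M\in\mathcal M$ with dummy elements to a set of size $m$. The dummies correspond to zero columns of $D_M$.

Place independent $R$-reservoirs on these padded sets. By Proposition 3, they have at most $\Lambda^{c_5}Rv$ members in total, for an absolute constant $c_5$. Choose $R=\lfloor b/(4\Lambda^{c_5}v)\rfloor$. For large $C_1$, we have $\Lambda^{c_3}\le R\le2^\Lambda$ and $b\lesssim Rv$, and there are at most $b/4$ members.

*The initial matrix.* Each member $S$ of the reservoir of $M$ is distributed as a $\theta$-subset of a fixed set. Thus $S\cap M$ is a $\theta$-subset of a fixed submatching of $M$. Given all the reservoirs, choose independently for each member a word $u_S$, from the conditional law given $S\cap M$ in Lemma 6.

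Let $y_S$ have entry $(u_S)_i-(u_S)_j$ at each edge $(i,j)\in S\cap M$, independent uniform signs at the dummies in $S$, and zeros elsewhere. Put $u'_S=u_S-D_My_S$. This is $u_S$ with the two ends of every edge of $S\cap M$ exchanged. By Lemma 6, both $u_S$ and $u'_S$ are uniform words. Moreover, given the reservoirs, the $y_S$ form a uniformly random signing.

Take all the words $u_S,u'_S$ as columns, and add independent uniform words as free columns until there are $b$ columns. Group together the columns that arise from the same random subset in a sample, or from the same colouring in a bridge. The groups are independent and have size at most $4r^2g\le\Lambda^6$. So Lemma 7(i) applies.

Let $F^0_M=\operatorname{off}(\sum_Sy_Sy_S^T)$, the sum being over the reservoir of $M$. This matrix has even entries. Given the reservoirs, $\sum_Sy_Sy_S^T$ has a diagonal expectation of norm at most $b$, so Lemma 1 applies with $\beta=m$ and $\mu=b$.

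We can therefore fix an outcome in which all reservoirs are regular, $\|F^0_M\|\lesssim\sqrt{bv}$ for all $M$, and the conclusion of Lemma 7(i) holds. Let $X^1$ be the matrix obtained by altering the free columns.

*The correction.* The matrix $E=G-X^1(X^1)^T$ is balanced, because both terms have diagonal $\rho$ and row sums $k\rho$. Hence $E=\Pi E\Pi$, and (5) gives $\|E\|\lesssim b\Lambda^{-C_1/4}$. Decompose $E$ by Lemma 5, and extend each $F_M$ by zeros on the dummies. Then
$$\|F^0_M+2F_M\|\lesssim b\Lambda^{-C_1/4}\lesssim\Lambda^{-C_1/4}\,\theta^2Rm.$$
Fix $C_1$ so large that this norm is at most $\theta^2Rm$. By Proposition 3, the reservoir of $M$ has a signing $(\tilde y_S)$ whose sum has off-diagonal part $F_M^0+2F_M$. The diagonal does not depend on the signing, so
$$\sum_S\bigl(\tilde y_S\tilde y_S^T-y_Sy_S^T\bigr)=2F_M.$$

The vector $z_S=u_S+u'_S$ equals $1$ at the ends of the edges of $S\cap M$, and $0$ or $2$ elsewhere. For any choice $y$ of signs on $S$, the two vectors $\frac12(z_S\pm D_My)$ are therefore binary words of weight $k$. Their outer products add up to
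$$\tfrac12\bigl(z_Sz_S^T+D_Myy^TD_M^T\bigr).$$
For $y=y_S$, they are $u_S$ and $u'_S$. Replace these two columns by those for $y=\tilde y_S$, for every member $S$. The Gram matrix increases by $\sum_MD_MF_MD_M^T=E$, and so becomes $G$. ∎

## 5 Determining $A'(n,d,e)$

In this section, $1\le e\le n/2$ and $\Lambda=(n/e)\log n$. We suppose that
$$2\le L\le n\Lambda^{-C},\tag{6}$$
where $C$ is a large absolute constant. Since $\Lambda\ge2$, this implies $\Lambda\ge\log n\ge C$.

Write $Le=kn+s$ with $0\le s<n$. Call a zero-one $L\times n$ matrix *extremal* if

* all its row sums equal $e$;
* it has $s$ columns of weight $k+1$ and $n-s$ columns of weight $k$;
* any two inner products of distinct rows differ by at most one.

We show that (6) guarantees such a matrix. If $k=0$, rows with disjoint supports suffice. Assume from now on that $k\ge1$.

Choose an equitable vector $\tau\in\mathbb Z^L$ with sum $s(k+1)$. It will give the row sums on the heavier columns. Put $\delta_i=(k-1)e+\tau_i$ and $\lambda=\lfloor\min_i\delta_i/(L-1)\rfloor$. The numbers $\delta_i-\lambda(L-1)$ are equitable and lie between $0$ and $L-1$. Their sum is even, since $\sum\delta_i=k(k-1)n+2ks$.

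These numbers are the degrees of a simple graph. Indeed, among the graphs on $L$ vertices with the required number of edges, one that minimizes the sum of the squared degrees has equitable degrees. Let $N$ be its adjacency matrix, with the vertices suitably ordered, and set
$$G=eI+\lambda(J-I)+N.$$
The off-diagonal entries of $G$ lie in $\{\lambda,\lambda+1\}$, and
$$G\mathbf 1=k(e\mathbf 1-\tau)+(k+1)\tau.\tag{7}$$
It remains to realize $G$ as a Gram matrix with the stated column weights.

### 5.1 $k=1$

Here $\operatorname{off}(G)$ is the adjacency matrix of a multigraph with degrees $\tau_i$ and $s$ edges. Take its edges as the columns of weight two. Since $2s<Le$, we have $\tau_i\le e$. For each $i$, add $e-\tau_i$ columns whose only one is in row $i$. This adds $Le-2s=n-s$ columns, and gives an extremal matrix.

### 5.2 $k\ge2$

Describe each class of columns by its size, its column weight and its row sums. The two classes are $(n-s,\,k,\,e\mathbf 1-\tau)$ and $(s,\,k+1,\,\tau)$. Label them $(b_1,k_1,\rho_1)$ and $(b_2,k_2,\rho_2)$ so that $b_1\ge n/2$. Each $\rho_i$ is equitable with sum $b_ik_i$.

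Every nonempty class satisfies (4) with $v=L$. Indeed, $L\le n\le2^\Lambda$, $\ L/k\le2n/e\le\Lambda$ and $k\le L/2$. If $s>0$, then also $L\ge2k+1\ge5$, so that $L-k-1\ge\max\{2,L/3\}$.

Let $X_2$ be a matrix for the second class given by Lemma 7(ii), or the empty matrix if $b_2=0$. Put $G_1=G-X_2X_2^T$. This matrix has diagonal $\rho_1$, and (7) gives $G_1\mathbf 1=k_1\rho_1$.

We have $\Pi G\Pi=(e-\lambda)\Pi+\Pi N\Pi$ and $\|N\|\le L$. Together with (5), this shows that, for some real $\alpha$,
$$\zeta:=\|\Pi G_1\Pi-\alpha\Pi\|\lesssim n^{3/4}L^{1/4}\le n\Lambda^{-C/4}.$$
The trace of $\Pi G_1\Pi$ is $b_1k_1-b_1k_1^2/L=(L-1)\gamma_{k_1}b_1$. Hence $|\alpha-\gamma_{k_1}b_1|\le\zeta$, and
$$\|\Pi G_1\Pi-\gamma_{k_1}b_1\Pi\|\le2\zeta.$$

Fix $C$ so large that $2\zeta\le b_1\Lambda^{-C_1}$ and $b_1\ge L\Lambda^{C_1}$. Theorem 1 gives a zero-one $L\times b_1$ matrix $X_1$ with column sums $k_1$ and $X_1X_1^T=G_1$. The matrix $(X_1\ X_2)$ has Gram matrix $G$ and is extremal. We have proved the following.

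**Proposition 4.** *If $1\le e\le n/2$ and $2\le L\le n/((n/e)\log n)^C$, then an extremal $L\times n$ matrix exists.*

### 5.3 Piecing Together

**Theorem 2.** *There is an absolute constant $C$ such that, if $d$ is even, $1\le e\le n/2$ and*
$$d-\frac{2e(n-e)}n\ge\Bigl(\frac ne\log n\Bigr)^C,$$
*then $A'(n,d,e)=A(n,d,e)=U(n,d,e)$.*

*Proof.* Let $L=U(n,d,e)$. By Proposition 2, it suffices to show that $A(n,d,e)\ge L$, and we may assume that $L\ge2$. The same proposition then gives $d\le2e\le n$ and $L\le d/\eta\le n\Lambda^{-C}$.

Take the rows of an extremal $L\times n$ matrix. They have weight $e$, and their pairwise distances are even and differ by at most two. Counting by columns, these distances add up to $\Phi(n,e,L)$, so their mean is at least $d$. If the least distance is $d_0$, the mean is less than $d_0+2$. Since $d$ and $d_0$ are both even, $d_0\ge d$. ∎

**Corollary 1.** *Let $\varepsilon>0$, and let $n$ be sufficiently large in terms of $\varepsilon$. If $\varepsilon n\le d\le(\frac12-\varepsilon)n$ and $1\le e\le e_J-(\log n)^{C+1}$, then*
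$$A'(n,d,e)=\begin{cases}U(n,d,e),&\text{if $d$ is even,}\\U(n+1,d+1,e),&\text{if $d$ is odd.}\end{cases}$$

*Proof.* If $d>2e$, both sides equal one. Otherwise, $n/e\le2/\varepsilon$. Since $d=2e_J(n-e_J)/n$,
$$\eta=2(e_J-e)\Bigl(1-\frac{e_J+e}n\Bigr)\ge2\sqrt{2\varepsilon}\,(\log n)^{C+1}.$$
So Theorem 2 applies for even $d$ and large $n$. Replacing $(n,d)$ by $(n+1,d+1)$ increases $\eta$ by $1-2e^2/(n(n+1))>0$. For odd $d$, the result therefore follows from Theorem 2 and Proposition 1. ∎

## 6 Conclusion

For long binary codes with relative distance between $\varepsilon$ and $\frac12-\varepsilon$, we have determined the worst-case list size at all radii below the Johnson radius except the last $(\log n)^{O(1)}$. In this range, Johnson's count of distances by columns is the only obstruction, after the usual extension when $d$ is odd.

We have not optimized the exponent $C$. Examples 1 and 2 show that the remaining radii involve both further obstructions and the Hadamard conjecture. Our results do not cover radii beyond the Johnson radius, and they do not show that a linear code can attain the extremal list size.
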